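\documentclass[aps,pre,nofootinbib,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand\pn{\tilde P^{(N)}}
\newcommand\Ke{K_{\mathrm e}}
\newcommand\trn[1]{\|#1\|_{\mathrm{tr}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp convergence rates for complex spacing ratios in the complex Ginibre ensemble\\ and in regular normal matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dusa and Wettig derived a finite-$N$ approximation to the distribution of complex spacing ratios in the complex Ginibre ensemble. Their numerical data suggested that it converges exponentially fast, and that the exact finite-$N$ distribution converges like $1/\sqrt N$. We determine both rates rigorously. The error of the approximation is $(2e/N)^{N/2}e^{O(\sqrt N\ln N)}$, which is smaller than any exponential, and we obtain its $L^1$ norm up to a factor $1+o(1)$. The leading correction to the exact distribution is a universal function, multiplied by a weighted perimeter of the spectrum and divided by $\sqrt N$. We prove this for all normal matrix models with a regular potential (in particular, the potential is analytic and strictly subharmonic near a droplet bounded by one smooth curve), and we prove that the universal function is nonzero almost everywhere. We also obtain the same limit, without a rate, for real and complex matrices with i.i.d.\ entries that have moments of all orders.
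\end{abstract}

\maketitle

\section{Introduction}

The generator of a dissipative quantum evolution is not Hermitian, and its eigenvalues fill a region of the complex plane. For chaotic dynamics their short-range correlations are expected to be those of a non-Hermitian random matrix \cite{GHS}, in the simplest case a matrix from the Ginibre unitary ensemble (GinUE) \cite{Ginibre}. A test of this expectation needs an observable that is insensitive to the local eigenvalue density. For real spectra, ratios of spacings serve this purpose \cite{OH,ABGR}. Their counterpart for complex spectra, due to S\'a, Ribeiro, and Prosen \cite{SRP}, is
\begin{align}
  \label{eq:csr}
  z_k=\frac{\lambda_k^{\text{NN}}-\lambda_k}{\lambda_k^{\text{NNN}}-\lambda_k}\,,
\end{align}
where $\lambda_k^{\text{NN}}$ is the eigenvalue closest to $\lambda_k$ and $\lambda_k^{\text{NNN}}$ is the second closest.

Three distributions of $z=re^{i\theta}$ have to be distinguished. We regard all of them as densities with respect to the area element $d^2z$ on the unit disk. The exact distribution $P^{(N)}$ belongs to an eigenvalue chosen uniformly among the $N$ eigenvalues. The limiting distribution $P$ belongs to a typical point of the infinite Ginibre process. The third is the approximation $\pn$ of Dusa and Wettig \cite{DW}, who followed \cite{SRP} in dropping terms of order $1/N$ from an exponent in $P^{(N)}$ and arrived at a single integral over a pentadiagonal determinant. They concluded from numerical fits that $\pn$ approaches $P$ exponentially fast and that $P^{(N)}$ does so like $1/\sqrt N$. As in \cite{SRP}, they attributed the slow convergence to the boundary of the spectrum.

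Akemann \emph{et al.}\ \cite{Akemann} have since shown that $\pn$ is exactly the distribution of the ratio at an eigenvalue conditioned to lie at the origin, and they have studied ratios at the spectral edge numerically. Kawabata \cite{Kawabata} has replaced the pentadiagonal determinant by a sum over pairs of indices. Using the joint densities of \cite{XCR}, he has also obtained finite-$N$ results in the classes AI$^\dagger$ and AII$^\dagger$. For one-dimensional spectra, Nishigaki has computed the limiting ratio distribution of the unitary class and finite-size corrections from J\'anossy densities \cite{Nishigaki}. For complex spectra we are not aware of a proof of either of the rates reported in \cite{DW}.

Here we determine both rates. For the approximation we prove (Theorem~\ref{thm:approx})
\begin{align}
  \label{eq:intro1}
  \int_{|z|<1}d^2z\,\bigl|P(z)-\pn(z)\bigr|
  \sim\frac{3}{\sqrt\pi\,(N+1)!}\int_0^\infty dR\,R^{N-1/2}\prod_{k=1}^\infty\frac{\Gamma(k+1,R)}{k!}
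  =\Bigl(\frac{2e}N\Bigr)^{N/2}e^{O(\sqrt N\ln N)}\,,
\end{align}
where $\sim$ means that the quotient tends to $1$. Thus the convergence is faster than exponential. We also find the leading error at each point of the open disk.

For the exact distribution we go beyond the GinUE and treat normal matrix models with a potential $Q$ that is regular in the sense of Sec.~\ref{sec:ensembles}. The main requirements are that the limiting spectrum $S$ (the droplet) is bounded by one smooth curve and that $Q$ is analytic and strictly subharmonic near $S$. We prove (Theorem~\ref{thm:exact})
\begin{align}
  \label{eq:intro2}
  P^{(N)}(z)=P(z)+\frac{\kappa}{\sqrt N}\,B(z)+o\bigl(N^{-1/2}\bigr)\,,\qquad
  \kappa=\int_{\partial S}ds\,\sqrt{\partial\bar\partial Q}\,,
\end{align}
with a function $B$ that does not depend on $Q$. The same kind of weighted perimeter is known to govern the number variance \cite{MMO}. The function $B$ is an integral over a difference of Fredholm determinants, so it is not evident that it differs from zero. We show that it does by continuing it to the unphysical region $|z|>1$, where it grows linearly. The rate $1/\sqrt N$ is therefore exact.

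Section~\ref{sec:derivation} expresses the three distributions through one determinant and evaluates $P$. Equations~\eqref{eq:intro1} and \eqref{eq:intro2} are proved in Secs.~\ref{sec:approx} and \ref{sec:exact}, respectively. Section~\ref{sec:iid} treats matrices with independent entries, and Sec.~\ref{sec:summary} contains a summary.

\section{Derivation of the limiting distribution}
\label{sec:derivation}

\subsection{Determinantal representation}

Throughout, $C$ and $c$ are positive constants that may change from line to line, $\Theta$ is the step function, $\trn\cdot$ is the trace norm, and $\langle f,g\rangle=\int d^2\xi\,\bar fg$. Consider a determinantal process whose kernel $K$ is continuous and defines an orthogonal projection on $L^2(\mathbb C)$. With $k_b=K(\cdot,b)$ we have $K(a,b)=\langle k_a,k_b\rangle$. The GinUE and the infinite Ginibre process have the kernels
\begin{align}
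  \Pi_N(a,b)=\sum_{k=0}^{N-1}\varphi_k(a)\overline{\varphi_k(b)}\,,\qquad
  \Pi(a,b)=\Pi_\infty(a,b)=\frac1\pi e^{a\bar b-|a|^2/2-|b|^2/2}\,,\qquad
  \varphi_k(a)=\frac{a^ke^{-|a|^2/2}}{\sqrt{\pi k!}}\,.
\end{align}
We write $e_b=\Pi(\cdot,b)$.

Given $\lambda,w,u,u'\in\mathbb C$, let $D$ be the open disk with center $\lambda$ and radius $|w|$. Put $(a_1,a_2,a_3)=(\lambda,u,\lambda+w)$, $(b_1,b_2,b_3)=(\lambda,u',\lambda+w)$, and $a_{3+i}=b_{3+i}=\xi_i$. Our basic object is the Fredholm minor
\begin{align}
  \label{eq:J}
  J_K(\lambda,w;u,u')=\sum_{n=0}^\infty\frac{(-1)^n}{n!}\int_{D^n}\prod_{i=1}^nd^2\xi_i\,\det\bigl[K(a_i,b_j)\bigr]_{i,j=1}^{n+3}=\det M_K\,,\qquad
  M_K=\begin{pmatrix}K(a_i,b_j)&K(a_i,\cdot)\\-K(\cdot,b_j)&1-K_D\end{pmatrix}.
\end{align}
Here $K_D$ is the restriction of $K$ to $D$, and $M_K$ acts on $\mathbb C^3\oplus L^2(D)$. We use the same definition for other kernels of the form $\langle f_a,f_b\rangle$ with continuous $a\mapsto f_a$. The argument $u'$ is omitted if $u'=u$. The case $u'\ne u$ is needed only for an analytic continuation in Sec.~\ref{sec:nonzero}.

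For $u\in D$, inclusion-exclusion shows that $J_K(\lambda,w;u)$ is the density for finding points at $\lambda$, $u$, and $\lambda+w$ and no further point in $D$. This is a J\'anossy density; see, e.g., \cite{BS}. Substituting $u=\lambda+zw$, we see that
\begin{align}
  \label{eq:rho}
  \rho_K(\lambda;z)=\int d^2w\,|w|^2J_K(\lambda,w;\lambda+zw)
\end{align}
is the density of eigenvalues at $\lambda$ whose spacing ratio is $z$, for $|z|<1$. It is invariant under gauge transformations $K(a,b)\to e^{i\alpha(a)}K(a,b)e^{-i\alpha(b)}$. In the coordinate $s(\lambda-\lambda_0)$, with complex $s\ne0$, it is divided by $|s|^2$. If $K_N$ is the kernel of an ensemble with $N$ eigenvalues, then
\begin{align}
  \label{eq:three}
  P^{(N)}(z)=\frac1N\int d^2\lambda\,\rho_{K_N}(\lambda;z)\,,\qquad
  \pn(z)=\pi\rho_{\Pi_N}(0;z)\,,\qquad
  P(z)=\pi\rho_\Pi(0;z)\,.
\end{align}
The second identity is the observation of \cite{Akemann}: the integrand that defines $\pn$ in \cite{DW} is $|w|^2$ times the GinUE joint density with three eigenvalues at $0$, $zw$, and $w$ and all others outside $D$. Translations change $\Pi$ only by a gauge transformation, so $J_\Pi(\lambda,w;\lambda+zw)$ does not depend on $\lambda$.

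\subsection{Bounds on the determinant}

We need three estimates. Let $T$ and $Y$ be trace-class operators with $0\le T\le1$. Then
\begin{align}
  \label{eq:det}
  |\det(1-T+Y)|\le\exp\bigl(-\tfrac12\tr T+2\trn Y\bigr)\,.
\end{align}
By approximation it suffices to show this for matrices. Write $1-T+Y=(1-T/2)(A+Y')$, where $A=(1-T/2)^{-1}(1-T)$ is a contraction and $\trn{Y'}\le2\trn Y$. The first factor has determinant at most $e^{-\tr T/2}$. The singular values of the second obey $s_j(A+Y')\le1+s_j(Y')$, and \eqref{eq:det} follows.

First, let $K$ be a projection kernel. By multilinearity we can take the factors $\|k_{a_i}\|$ and $\|k_{b_j}\|$ out of the first three rows and columns of $M_K$. What remains is $1-T+Y$ with $T=0\oplus K_D$ and $\trn Y$ bounded by an absolute constant. Hence
\begin{align}
  \label{eq:Ja}
  |J_K(\lambda,w;u,u')|\le C\,\|k_\lambda\|^2\,\|k_u\|\,\|k_{u'}\|\,\|k_{\lambda+w}\|^2\exp\Bigl(-\frac12\int_Dd^2\xi\,K(\xi,\xi)\Bigr)\,.
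\end{align}

Second, \eqref{eq:det} bounds the entire function $s\mapsto\det(M_\Pi+sX)$ by $Ce^{-|w|^2/2}$ for $|s|\le2/\trn X$. For $\trn X\le1$, Cauchy's estimates therefore give
\begin{align}
  \label{eq:Jb}
  \det(M_\Pi+X)=J_\Pi+\Lambda(X)+O\bigl(\trn X^2e^{-|w|^2/2}\bigr)\,,\qquad
  |\Lambda(X)|\le C\trn Xe^{-|w|^2/2}\,,
\end{align}
where the linear functional $\Lambda$ is the derivative of the determinant at $M_\Pi$. The constants are absolute.

Third, let $K(a,b)=\langle f_a,f_b\rangle$ and $K'(a,b)=\langle f'_a,f'_b\rangle$. Suppose that $\|f_a\|,\|f'_a\|\le C$ and $\|f_a-f_a'\|\le\delta$ for all $a\in\bar D\cup\{u,u'\}$. Then
\begin{align}
  \label{eq:Jc}
  \trn{M_K-M_{K'}}\le C(1+|w|^2)\,\delta\,.
\end{align}
Indeed, $M_K=(0\oplus1)+(1\oplus-1)U_a^*U_b$, where $U_a(x,g)=\sum_{i=1}^3x_if_{a_i}+\int_Dd^2\xi\,g(\xi)f_\xi$ and $U_b$ is defined likewise. These operators have Hilbert-Schmidt norm at most $C(3+\pi|w|^2)^{1/2}$. When $f$ is replaced by $f'$ they change by at most $\delta(3+\pi|w|^2)^{1/2}$ in this norm.

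\subsection{Evaluation at the origin}

For $R>0$ we define
\begin{align}
  g_k=\frac{R^ke^{-R}}{k!}\,,\qquad q_k=\sum_{j=0}^kg_j=\frac{\Gamma(k+1,R)}{k!}\,,\qquad p_k=1-q_k\,,\qquad h_k=\frac{g_k}{q_k}\,,
\end{align}
and
\begin{align}
  E_N(R)=\prod_{k=1}^{N-1}q_k\,,\qquad H_N(z)=\sum_{k=1}^{N-1}h_kz^k\,.
\end{align}
The dependence of $H_N$ on $R$ is suppressed, and the index is dropped for $N=\infty$. The function $E$ is the gap probability of \cite{GHS}. With primes denoting $R$ derivatives we have $p_k'=g_k$ and $E_N'=-H_N(1)E_N$. We also use the following elementary facts on the Poisson distribution:
\begin{align}
  \label{eq:poisson}
  g_{k+1}\le p_k\le\frac{R^{k+1}}{(k+1)!}\,,\qquad\sum_{k\ge0}p_k=R\,,\qquad q_k\ge\frac12\quad\text{for }k\ge R\,.
\end{align}
From $1/h_k=\sum_{j=0}^kR^{-j}k!/(k-j)!$ and $h_k'=h_k(k/R-1+h_k)$ we obtain
\begin{align}
  \label{eq:h}
  1-\frac kR\le h_k\le1\,,\qquad0\le Rh_k'\le k\,.
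\end{align}

Now take $K=\Pi_N$ with $3\le N\le\infty$, $\lambda=0$, and $R=|w|^2$. The $\varphi_k$ remain orthogonal on $D$, where they have squared norm $p_k$. Taking the Schur complement of $1-K_D$ in \eqref{eq:J} gives
\begin{align}
  J_{\Pi_N}(0,w;u)=\Bigl(\prod_{k=0}^{N-1}q_k\Bigr)\det\Bigl[\sum_{k=0}^{N-1}\frac{\varphi_k(a_i)\overline{\varphi_k(a_j)}}{q_k}\Bigr]_{i,j=1}^3\,.
\end{align}
Only $\varphi_0$ is nonzero at $a_1=0$. Eliminating the first row and column therefore yields a factor $1/(\pi q_0)$ and removes the term $k=0$. For every $z\in\mathbb C$ this leaves
\begin{align}
  \label{eq:Jorigin}
  J_{\Pi_N}(0,w;zw)=\pi^{-3}e^{R(1-r^2)}E_NW_N\,,\qquad
  W_N=H_N(1)H_N(r^2)-|H_N(z)|^2=\sum_{1\le j<k<N}h_jh_k|z^j-z^k|^2\,.
\end{align}
We conclude that
\begin{align}
  \label{eq:P}
  \pn(z)=\frac1\pi\int_0^\infty dR\,R\,e^{R(1-r^2)}E_NW_N\,,\qquad
  P(z)=\frac1\pi\int_0^\infty dR\,R\,e^{R(1-r^2)}E\,\bigl[H(1)H(r^2)-|H(z)|^2\bigr]\,.
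\end{align}
The first formula is not new. Written as a sum over pairs it is Eq.~(40) of Kawabata \cite{Kawabata}, who derives it by expanding the Vandermonde determinant. The second formula is its limit. Indeed, $H(1)\le R+2$ by \eqref{eq:poisson} and \eqref{eq:h}, so for $r\le1$ the integrands are dominated by the integrable function $2R(R+2)^2e^Rq_1q_2$, and $\pn(z)\to P(z)$.

\section{Convergence of the approximation}
\label{sec:approx}

\subsection{Adding one eigenvalue}

We write $P-\pn=\sum_{n\ge N}\Delta_n$ with $\Delta_n=\tilde P^{(n+1)}-\tilde P^{(n)}$. By \eqref{eq:Jorigin},
\begin{align}
  E_{n+1}W_{n+1}-E_nW_n=g_nE_n\bigl[H_n(r^2)+\Omega_n\bigr]-p_nE_nW_n\,,\qquad
  \Omega_n=r^{2n}H_n(1)-2\re\bigl(\bar z^nH_n(z)\bigr)\,.
\end{align}
The two terms on the right have the same total mass in \eqref{eq:P} and cancel to leading order where this mass is located. Estimating them separately would not give the asymptotic error. To exhibit the cancellation we use $(p_nE_n)'=g_nE_n-p_nE_nH_n(1)$ and rewrite the right-hand side as
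\begin{align}
  H_n(r^2)\,(p_nE_n)'+p_nE_n|H_n(z)|^2+g_nE_n\Omega_n\,.
\end{align}
We insert this in \eqref{eq:P} and integrate the first term by parts. There are no boundary terms for $n\ge3$, because $E_n$ is a polynomial times $e^{-(n-1)R}$. The result is the exact formula
\begin{align}
  \label{eq:Delta}
  \Delta_n(z)&=\frac1\pi\int_0^\infty dR\,\nu_n(R)\,e^{-Rr^2}\,\Phi_n(R,z)\,,\qquad\nu_n=e^Rp_nE_n\,,\\
  \Phi_n&=R|H_n(z)|^2-R(1-r^2)H_n(r^2)-H_n(r^2)-R\,\partial_RH_n(r^2)+\frac{Rg_n}{p_n}\,\Omega_n\,.
\end{align}
Since $Rg_n/p_n\le n+1$ and $|\Omega_n|\le3nr^n$, Eq.~\eqref{eq:h} implies
\begin{align}
  \label{eq:Phicrude}
  |\Phi_n|\le Cn^2r^2(1+R)\qquad(R>0,\ r\le1)\,.
\end{align}

\subsection{Localization of the integral}

We recall the large-gap asymptotics \cite{GHS,Forrester}
\begin{align}
  \label{eq:E}
  \ln E(R)=-\tfrac14R^2+O(R\ln R)\qquad(R\to\infty)\,.
\end{align}
At this accuracy the proof is short. For $k\le R$ we have $g_k\le q_k\le(k+1)g_k$, and Stirling's formula gives $\sum_{k\le R}\ln g_k=-R^2/4+O(R\ln R)$. By \eqref{eq:poisson}, the product of the $q_k$ with $k\ge R$ lies between $e^{-2R}$ and $1$.

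For fixed real $a$ and for $b\in[0,1]$ we introduce
\begin{align}
  \label{eq:mudef}
  \mu_n(a,b)=\frac1{(n+1)!}\int_0^\infty dR\,R^{n+a}e^{-bR}E(R)\,.
\end{align}
The function $R^ne^{-R^2/4}$ takes its maximum $(2n/e)^{n/2}$ at $R=\sqrt{2n}$. For a lower bound on $\mu_n$ we apply \eqref{eq:E} on $[\sqrt{2n},\sqrt{2n}+1]$. For an upper bound we apply it on $[0,10\sqrt n]$ and use $E\le e^{-R^2/5}$ beyond. Uniformly in $b$ this gives
\begin{align}
  \label{eq:mu}
  \mu_n(a,b)=\frac{(2n/e)^{n/2}}{(n+1)!}\,e^{O(\sqrt n\ln n)}=\Bigl(\frac{2e}n\Bigr)^{n/2}e^{O(\sqrt n\ln n)}\,.
\end{align}

Next we show that only the interval $I_n=[n^{1/4},n^{3/4}]$ matters. For $R\le n$, Eq.~\eqref{eq:poisson} gives
\begin{align}
  \label{eq:EnE}
  1\le E_n/E\le\exp\Bigl(2\sum_{k\ge n}p_k\Bigr)\le e^{2R}\,.
\end{align}
Thus $E_n\le e^{-R^2/5}$ on $[n^{3/4},n]$ for large $n$. For $R\ge n$ we have $-(\ln E_n)'=H_n(1)\ge(n-1)/2$ by \eqref{eq:h}. Hence $E\le E_n\le\exp(-n^{3/4}R/5)$ for all $R\ge n^{3/4}$. For $R\le n^{1/4}$ we simply use $E_n\le1$. Together with $p_n\le R^{n+1}/(n+1)!$ and \eqref{eq:Phicrude}, these bounds show that the complement of $I_n$ contributes at most $r^2n^{n/3}/(n+1)!$ to \eqref{eq:Delta} and at most $n^{n/3}/(n+1)!$ to \eqref{eq:mudef}. In view of \eqref{eq:mu} these contributions are negligible. In particular,
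\begin{align}
  \label{eq:ratio}
  \mu_{n+1}(a,b)\le2n^{-1/4}\mu_n(a,b)
\end{align}
for large $n$, uniformly in $b$.

On $I_n$ the sum in \eqref{eq:EnE} tends to zero and $p_n/g_{n+1}\to1$, both uniformly. Therefore
\begin{align}
  \label{eq:nu}
  \nu_n(R)=\bigl(1+o(1)\bigr)\frac{R^{n+1}E(R)}{(n+1)!}\qquad\text{uniformly on }I_n\,.
\end{align}

\subsection{Asymptotic form of the error}

Fix $r_0<1$. For $r\le r_0$, Eq.~\eqref{eq:h} gives $H_n(z)=z/(1-z)+O(r/R+r^n)$ and $R\,\partial_RH_n(r^2)=O(r^2)$. For $R\in I_n$ it follows that
\begin{align}
  \label{eq:Phi}
  \Phi_n=Rr^2\Bigl(\frac1{|1-z|^2}-1\Bigr)+O(r^2)\,.
\end{align}
Since $R\ge n^{1/4}$ on $I_n$, Eqs.~\eqref{eq:Delta} and \eqref{eq:nu} yield
\begin{align}
  \label{eq:Dpoint}
  \Delta_n(z)=\frac{r^2}\pi\Bigl(\frac1{|1-z|^2}-1+o(1)\Bigr)\mu_n(2,r^2)\qquad\text{uniformly for }r\le r_0\,.
\end{align}

To find the $L^1$ norm we take $r_0=1/2$. Then \eqref{eq:Phi} reads $\Phi_n=2Rr^3\cos\theta+O(Rr^4+r^2)$. The sign of the leading term does not depend on $R$, so its absolute value can be taken inside the integral \eqref{eq:Delta}. Uniformly on $I_n$ we have
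\begin{align}
  \frac1\pi\int_{r\le1/2}d^2z\,e^{-Rr^2}\,2Rr^3|\cos\theta|\sim\frac3{\sqrt\pi}R^{-3/2}\,,\qquad
  \int_{r\le1/2}d^2z\,e^{-Rr^2}(Rr^4+r^2)=O(R^{-2})\,.
\end{align}
For $1/2<r\le1$, Eq.~\eqref{eq:Phicrude} gives $e^{-Rr^2}|\Phi_n|\le Cn^3e^{-R/4}$, which is also $O(R^{-2})$ on $I_n$. Hence $\|\Delta_n\|_{L^1}\sim(3/\sqrt\pi)\,\mu_n(-\frac12,0)$. Equation~\eqref{eq:Phicrude} also gives $\sup_{r\le1}|\Delta_n|\le Cn^3\mu_n(1,0)$.

By \eqref{eq:ratio}, the sum over $n\ge N$ of each of these estimates is dominated by its first term. The supremum over the disk is at least $1/\pi$ times the $L^1$ norm. We have thus proved our first result.

\begin{theorem}
\label{thm:approx}
Let $\pn$ be the approximation of Ref.~\cite{DW}, let $P$ be the limit \eqref{eq:P}, and let $\mu_N$ be given by \eqref{eq:mudef}. As $N\to\infty$,
\begin{align}
  \int_{|z|<1}d^2z\,\bigl|P(z)-\pn(z)\bigr|\sim\frac3{\sqrt\pi}\,\mu_N(-\tfrac12,0)\,.
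\end{align}
Both this integral and $\sup_{|z|\le1}|P-\pn|$ are of the form $(2e/N)^{N/2}e^{O(\sqrt N\ln N)}$. Uniformly on compact subsets of the open unit disk,
\begin{align}
  \label{eq:profile}
  P(z)-\pn(z)=\frac{|z|^2}\pi\Bigl(\frac1{|1-z|^2}-1+o(1)\Bigr)\mu_N(2,|z|^2)\,.
\end{align}
\end{theorem}

At a fixed point of the open disk the approximation is therefore eventually too small if $|1-z|<1$ and too large if $|1-z|>1$. The full rate is visible in one of the moments studied in \cite{DW}. Replacing $|\cos\theta|$ by $\cos^2\theta$ above, we find that the limiting value of $\langle\cos\theta\rangle$ exceeds its approximation by $(\frac34\sqrt\pi+o(1))\,\mu_N(-\frac12,0)$.

\section{Convergence of the exact distribution}
\label{sec:exact}

\subsection{Ensembles and known results}
\label{sec:ensembles}

We consider $N$ eigenvalues with joint density proportional to
\begin{align}
  \label{eq:jpdf}
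  \prod_{j<k}|\lambda_j-\lambda_k|^2\prod_je^{-V(\lambda_j)}\,,\qquad V(\lambda)=NQ(\lambda/\sqrt N)\,.
\end{align}
In this normalization the spacings are of order one. The kernel $K_N$ projects onto the functions $fe^{-V/2}$ with $f$ a polynomial of degree less than $N$. Let $\check Q$ be the largest subharmonic function that satisfies $\check Q\le Q$ and is at most $\ln|\lambda|^2+O(1)$ at infinity, and put $S=\{Q=\check Q\}$. We call $Q$ \emph{regular} if
\begin{enumerate}
\item[(i)] $Q\in C^2(\mathbb C)$ and $\liminf_{\lambda\to\infty}Q(\lambda)/\ln|\lambda|^2>1$,
\item[(ii)] $Q$ is real-analytic and $\sigma=\partial\bar\partial Q$ is positive in a neighborhood of $S$,
\item[(iii)] $\partial S$ is a smooth Jordan curve.
\end{enumerate}
These are the admissibility conditions of Hedenmalm and Wennman \cite{HW}, whose potential is $Q/2$. They hold for the GinUE, $Q=|\lambda|^2$, and for the elliptic ensemble, $Q=(|\lambda|^2-\tau\re\lambda^2)/(1-\tau^2)$ with fixed $\tau\in[0,1)$. The equilibrium density is $\sigma/\pi$ on $S$, so that $\int_Sd^2\lambda\,\sigma=\pi$. We write $S_N=\sqrt N\,S$. In this section constants may depend on $Q$, and $N$ is large.

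We use three known results. The first two are standard estimates for weighted polynomials; see \cite{AHM} and Sec.~2 of \cite{HW}. One is the bound $K_N(\lambda,\lambda)\le C\exp[-N(Q-\check Q)(\lambda/\sqrt N)]$. Outside $S$ the function $Q-\check Q$ is positive and grows at least logarithmically. It is smooth up to $\partial S$, where it vanishes together with its gradient and has positive Laplacian. Thus $Q-\check Q\ge c\ln(1+\dist(\cdot,S)^2)$. Since $(1+t^2/N)^N$ increases with $N$, we obtain, for every fixed $m$ and all large $N$,
\begin{align}
  \label{eq:outer}
  K_N(\lambda,\lambda)\le C_m\bigl(1+\dist(\lambda,S_N)\bigr)^{-m}\,.
\end{align}
The other is H\"ormander's estimate: for smooth $f$ with support in $S_N$,
\begin{align}
  \label{eq:hormander}
  \bigl\|(1-K_N)(fe^{-V/2})\bigr\|^2\le C\int d^2\lambda\,|\bar\partial f|^2e^{-V}\,.
\end{align}
The third result is the boundary universality theorem of \cite{HW}. Let $\omega\in\partial S$, let $\mathrm n(\omega)$ be the outer unit normal, and introduce the coordinate $\xi$ by
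\begin{align}
  \label{eq:edgecoord}
  \lambda=\sqrt N\,\omega+\mathrm n(\omega)\,\xi/\sqrt{\sigma(\omega)}\,.
\end{align}
Then the rescaled kernel $K_N/\sigma(\omega)$ converges, locally uniformly and up to gauge transformations, to
\begin{align}
  \label{eq:Ke}
  \Ke(a,b)=\tfrac12\erfc\Bigl(\frac{a+\bar b}{\sqrt2}\Bigr)\,\Pi(a,b)\,.
\end{align}

\subsection{The kernel in the bulk}

A nonconstant $\sigma$ perturbs the bulk kernel at order $1/\sqrt N$, which is the order of the effect we want to compute. We first show that this perturbation is a conformal change of coordinates. The method, which combines normal coordinates, approximate reproducing kernels, and \eqref{eq:hormander}, is taken from the theory of Bergman kernels \cite{Tian,BBS,AHM}.

Let $\lambda_0\in S_N$ and define
\begin{align}
  \sigma_0=\sigma(\lambda_0/\sqrt N)\,,\qquad\xi=\sqrt{\sigma_0}\,(\lambda-\lambda_0)\,,\qquad d=\dist(\lambda_0,\partial S_N)\,,\qquad\ell=\min(c_0d,N^{1/40})\,.
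\end{align}
The constant $c_0=\frac15\min_S\sqrt\sigma$ ensures that the disk $|\xi|\le4\ell$ lies in $S_N$. We assume $\ell\ge1$. The $j$th derivatives of $V$ are $O(N^{1-j/2})$ on $S_N$. The mixed terms of its third-order Taylor polynomial are therefore $|\xi|^2+\epsilon\xi^2\bar\xi+\bar\epsilon\xi\bar\xi^2$ with $|\epsilon|\le C/\sqrt N$. Hence
\begin{align}
  V=2\re G(\xi)+|\eta(\xi)|^2+\psi(\xi)\,,\qquad\eta(\xi)=\xi+\epsilon\xi^2\,,\qquad|\psi|\le C\ell^4/N\quad\text{for }|\xi|\le4\ell\,,
\end{align}
where $G$ is a cubic polynomial. On this disk $\eta$ is univalent and $\eta'=1+o(1)$. Let $\hat K$ be the kernel $K_N/\sigma_0$ in the coordinate $\xi$, gauge transformed by $e^{-i\im G}$. Every function in its range is an entire function times $e^{-(|\eta|^2+\psi)/2}$. We compare $\hat K$ with
\begin{align}
  \Pi^\epsilon(a,b)=\eta'(a)\,\Pi(\eta(a),\eta(b))\,\overline{\eta'(b)}=\langle e_a^\epsilon,e_b^\epsilon\rangle\,,\qquad e_b^\epsilon=\overline{\eta'(b)}\,e_{\eta(b)}\,.
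\end{align}

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $|b|\le\ell$ put $\chi_b(y)=\chi(|y-\eta(b)|/\ell)$, and let
\begin{align}
  f_b(\xi)=\chi_b(\eta(\xi))\,\Pi^\epsilon(\xi,b)
\end{align}
for $|\xi|<4\ell$ and $f_b=0$ otherwise. This function is smooth. If $F$ is in the range of $\hat K$, then $Fe^{\psi/2}/\eta'$ is a holomorphic function of $\eta$ times $e^{-|\eta|^2/2}$. Changing variables to $\eta$ and using the mean value property on circles about $\eta(b)$, we obtain
\begin{align}
  \langle e^{\psi/2}f_b,F\rangle=\gamma\,e^{\psi(b)/2}F(b)\,,\qquad\gamma=\frac1\pi\int d^2y\,\chi(|y|/\ell)\,e^{-|y|^2}=1+O(e^{-\ell^2})\,.
\end{align}
Thus $\hat k_b=\hat K(\cdot,b)$ is the image of $\gamma^{-1}e^{(\psi-\psi(b))/2}f_b$ under $\hat K$, and
\begin{align}
  \|\hat k_b-\hat Kf_b\|\le C\delta\,,\qquad\delta=\ell^4/N+e^{-\ell^2/2}\,.
\end{align}
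Next we apply \eqref{eq:hormander} to $e^{-\psi/2}f_b$. This is the product of the cutoff, a holomorphic function, and the weight $e^{-(|\eta|^2+\psi)/2}$, so $\bar\partial$ acts on the cutoff only. We get $\|(1-\hat K)e^{-\psi/2}f_b\|^2\le Ce^{-\ell^2}$. Altogether, $\|\hat k_b-f_b\|\le C\delta$.

A change of variables gives $\langle f_a,f_b\rangle=\langle\chi_ae_a^\epsilon,\chi_be_b^\epsilon\rangle$, and $\|\chi_be_b^\epsilon-e_b^\epsilon\|\le Ce^{-\ell^2/2}$. Applying \eqref{eq:Jc} twice, we arrive at
\begin{align}
  \label{eq:bulkkernel}
  \hat K(0,0)=\frac1\pi+O(\delta)\,,\qquad\trn{M_{\hat K}-M_{\Pi^\epsilon}}\le C\ell^2\delta\,,
\end{align}
where $D$ is centered at $\xi=0$, $u'=u$, and $|u|\le|w|\le\ell$. In particular, there is a constant $d_0$ such that $K_N(\lambda_0,\lambda_0)\ge c$ whenever $d\ge d_0$.

\subsection{Large spacings}

For every fixed $m$, all large $N$, and all $\lambda,w,u$, we claim that
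\begin{align}
  \label{eq:tail}
  |J_{K_N}(\lambda,w;u)|\le C_m(1+t)^{-m}(1+|w|)^{-m}\,,\qquad t=\dist(\lambda,S_N)\,.
\end{align}
We combine \eqref{eq:Ja} with \eqref{eq:outer}. The factor $\|k_\lambda\|^2=K_N(\lambda,\lambda)$ provides the decay in $t$. If $|w|\le2t$ it also provides the decay in $|w|$. If $|w|>2t$ and $|w|\ge4\diam S_N$, then $\dist(\lambda+w,S_N)\ge|w|/4$, and we use the factor $\|k_{\lambda+w}\|^2$.

In the remaining case $D$ contains a disk of radius $|w|/2\le2\diam S_N$ centered at a point of $S_N$. Since $\partial S$ is smooth, $D\cap S_N$ then contains a disk of radius $c|w|$. Once $|w|$ exceeds a constant, $K_N(\xi,\xi)\ge c$ on the concentric disk of half that radius. The exponential in \eqref{eq:Ja} is therefore at most $Ce^{-c|w|^2}$, which proves \eqref{eq:tail}.

\subsection{The bulk contribution}

We now show that, uniformly for $\lambda_0\in S_N$ and $|z|\le1$,
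\begin{align}
  \label{eq:bulk}
  \Bigl|\rho_{K_N}(\lambda_0;z)-\frac{\sigma_0}\pi P(z)\Bigr|\le C\bigl[N^{-3/4}+(1+d)^{-30}\bigr]\,.
\end{align}
The left-hand side equals $\sigma_0|\rho_{\hat K}(0;z)-\rho_\Pi(0;z)|$. It is bounded because of \eqref{eq:tail}, so we may assume that $\ell$ exceeds a large constant. By \eqref{eq:tail} and \eqref{eq:Ja}, the region $|w|>\ell$ contributes $O(\ell^{-30})$ to both densities.

Let $|w|\le\ell$ and $X_\pm=M_{\Pi^{\pm\epsilon}}-M_\Pi$. The $j$th derivatives of the map $y\mapsto e_y$ have norm $O((1+|y|)^j)$. Hence $\|\partial_s^je_b^{s\epsilon}\|\le C(|\epsilon|\ell^3)^j$ for $j\le2$, $s\in[-1,1]$, and $|b|\le\ell$. The factorization used for \eqref{eq:Jc} then gives
\begin{align}
  \trn{X_\pm}\le C\ell^5/\sqrt N\,,\qquad\trn{X_++X_-}\le C\ell^8/N\,.
\end{align}
We insert these bounds and \eqref{eq:bulkkernel} in \eqref{eq:Jb}. By the linearity of $\Lambda$,
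\begin{align}
  \label{eq:second}
  |J_{\hat K}-J_{\Pi^\epsilon}|+|J_{\Pi^\epsilon}+J_{\Pi^{-\epsilon}}-2J_\Pi|\le C\bigl(\ell^{10}/N+\ell^2e^{-\ell^2/2}\bigr)e^{-|w|^2/2}\,,
\end{align}
where all arguments are $(0,w;zw)$.

The term linear in $\epsilon$ drops out because a rotation by $\pi$ leaves the spacing ratio unchanged. Indeed, $\Pi^{-\epsilon}(a,b)=\Pi^\epsilon(-a,-b)$ implies $J_{\Pi^{-\epsilon}}(0,w;zw)=J_{\Pi^\epsilon}(0,-w;-zw)$. Thus $|w|^2J_{\Pi^\epsilon}$ and $|w|^2J_{\Pi^{-\epsilon}}$ have the same integral over $|w|\le\ell$. By \eqref{eq:second} we get $|\rho_{\hat K}(0;z)-\rho_\Pi(0;z)|\le C(\ell^{10}/N+\ell^{-30})$, and \eqref{eq:bulk} follows from the definition of $\ell$.

\subsection{The edge contribution}

The Bargmann transform \cite{Bargmann}, with kernel proportional to $\exp(-|a|^2/2-a^2/2+sa-s^2/4)$, maps $L^2(\mathbb R,ds)$ unitarily onto the range of $\Pi$. A Gaussian integration shows that it turns multiplication by $\Theta(-s)$ into $\Ke$. Hence $\Ke$ is a projection onto a subspace of the range of $\Pi$, and its vectors $k_a=\Ke e_a$ satisfy
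\begin{align}
  \label{eq:ke}
  \|k_a-\Theta(-\re a)\,e_a\|^2=\frac1{2\pi}\erfc\bigl(\sqrt2\,|\re a|\bigr)\le e^{-2(\re a)^2}\qquad(\re a\ne0)\,.
\end{align}
Consider $J_{\Ke}$ and $J_\Pi$ at the arguments $(x,w;u,u')$, with $x$ real and $w,u,u'$ arbitrary. With $m=\min(|x|,|\re u|,|\re u'|)$ we claim that
\begin{align}
  |J_{\Ke}|+|J_\Pi|&\le Ce^{-c|w|^2}\,,\label{eq:edge1}\\
  \bigl|J_{\Ke}-\Theta(-x)\,\Theta(-\re u)\,\Theta(-\re u')\,J_\Pi\bigr|&\le Ce^{-c|w|^2-cm^2}\,.\label{eq:edge2}
\end{align}
For $J_\Pi$, Eq.~\eqref{eq:edge1} is immediate from \eqref{eq:Ja}. For $J_{\Ke}$ we use the factor $\|k_x\|^2$ in \eqref{eq:Ja} if $x\ge|w|/2$. Otherwise a fixed fraction of $D$ lies in the left half plane, where $\Ke(\xi,\xi)\ge1/(2\pi)$, and we use the exponential factor.

By taking the geometric mean with \eqref{eq:edge1}, it suffices to bound the left-hand side of \eqref{eq:edge2} by $Ce^{-cm^2}$ for large $m$. If $|w|\ge m/2$, this follows from \eqref{eq:edge1}. If one of $x$, $\re u$, $\re u'$ is positive, it follows from \eqref{eq:Ja} and \eqref{eq:ke}. Otherwise all points of $\bar D\cup\{u,u'\}$ have real part at most $-m/2$. Then \eqref{eq:Jc} and \eqref{eq:ke} give $\trn{M_{\Ke}-M_\Pi}\le Cm^2e^{-m^2/4}$, and \eqref{eq:Jb} applies. This proves the claim.

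Now let $u=x+zw$ and $u'=x+z'w$ with $|z|,|z'|\le Z$, where $Z\ge1$. If $|x|\ge2Z|w|$, then $\re u$ and $\re u'$ have the sign of $x$ and $m\ge|x|/2$, and we use \eqref{eq:edge2}. Otherwise we use \eqref{eq:edge1}. In both cases
\begin{align}
  \label{eq:edge3}
  \bigl|J_{\Ke}-\Theta(-x)J_\Pi\bigr|\le Ce^{-c_Z(x^2+|w|^2)}
\end{align}
with some $c_Z>0$. We can therefore define, for all $z\in\mathbb C$,
\begin{align}
  \label{eq:B}
  B(z)=\int_{-\infty}^\infty dx\int d^2w\,|w|^2\Bigl[J_{\Ke}(x,w;x+zw)-\Theta(-x)\,J_\Pi(x,w;x+zw)\Bigr]\,.
\end{align}
For $|z|\le1$ the inner integral equals $\rho_{\Ke}(x;z)-\Theta(-x)P(z)/\pi$.

We are ready to compute the correction. By \eqref{eq:three} and $\int_Sd^2\lambda\,\sigma=\pi$,
\begin{align}
  \label{eq:split}
  \sqrt N\bigl[P^{(N)}(z)-P(z)\bigr]=\frac1{\sqrt N}\int d^2\lambda\,\Bigl[\rho_{K_N}(\lambda;z)-1_{S_N}(\lambda)\,\frac{\sigma(\lambda/\sqrt N)}\pi\,P(z)\Bigr]\,.
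\end{align}
Equations~\eqref{eq:tail} and \eqref{eq:bulk} bound the bracket by $CN^{-3/4}1_{S_N}(\lambda)+C(1+\dist(\lambda,\partial S_N))^{-30}$. Fix $L\ge1$ and consider the layer of points \eqref{eq:edgecoord} with $\omega\in\partial S$ and real $\xi=x\in[-L,L]$. The area of $S_N$ is $O(N)$, and the area within distance $t$ of $\partial S_N$ is $O(t\sqrt N+t^2)$. The complement of the layer therefore contributes $O(N^{-1/4}+L^{-1})$ to \eqref{eq:split}.

In the layer we have $d^2\lambda=(1+o(1))\sqrt{N/\sigma(\omega)}\,ds\,dx$, where $ds$ is arc length on $\partial S$. For fixed $\omega$ and $x\ne0$, the bracket in \eqref{eq:split} tends to
\begin{align}
  \sigma(\omega)\bigl[\rho_{\Ke}(x;z)-\Theta(-x)P(z)/\pi\bigr]
\end{align}
uniformly for $|z|\le1$. To see this, note that for bounded $w$ the convergence to \eqref{eq:Ke} carries over to the series \eqref{eq:J} by Hadamard's inequality, while large $w$ are controlled by \eqref{eq:tail} and \eqref{eq:edge1}. We let $N\to\infty$, using bounded convergence, and then $L\to\infty$, using \eqref{eq:edge3}. It follows that \eqref{eq:split} converges to $B(z)\int_{\partial S}ds\,\sqrt\sigma$, uniformly for $|z|\le1$.

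\subsection{The correction does not vanish}
\label{sec:nonzero}

We first show that $B$ is real-analytic in the whole plane. For $K=\Ke$ and $K=\Pi$, the minor $J_K(x,w;u,u')$ is $e^{-|u|^2/2-|u'|^2/2}$ times an entire function of $u$ and $\bar u'$. With $u=x+zw$ and $u'=x+z'w$, the expression
\begin{align}
  \label{eq:polar}
  e^{|u|^2/2+|u'|^2/2-u\bar u'}\bigl[J_{\Ke}-\Theta(-x)J_\Pi\bigr](x,w;u,u')
\end{align}
is thus entire in $(z,\bar z')$. For $z'=z$ it reduces to the bracket in \eqref{eq:B}. The prefactor has modulus $\exp(|z-z'|^2|w|^2/2)$. By \eqref{eq:edge3}, the integral of \eqref{eq:polar} against $|w|^2d^2w\,dx$ converges uniformly on the open set $|z|,|z'|<Z$, $|z-z'|^2<c_Z$, and so it is holomorphic there. Since $Z$ is arbitrary, $B$ is real-analytic on $\mathbb C$.

Next we let $|z|\to\infty$. The point $u=x+zw$ can then lie outside the spectrum although $x$ is deep inside, and this happens for a range of $x$ proportional to $|z|$. To make this precise we use \eqref{eq:edge2} with $u'=u$. Its right-hand side is at most $Ce^{-c|w|^2}\bigl(e^{-cx^2}+e^{-c(x+\re zw)^2}\bigr)$, whose integral against $|w|^2d^2w\,dx$ does not depend on $z$. Therefore
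\begin{align}
  B(z)&=O(1)-\int d^2w\,|w|^2J_\Pi(0,w;zw)\int dx\,\Theta(-x)\,\Theta(x+\re zw)\notag\\
  &=O(1)-|z|\int_0^\infty dR\,R^{3/2}J_\Pi(0,\sqrt R;z\sqrt R)\,.
\end{align}
In the second step we used that $J_\Pi(0,w;zw)$ does not depend on the phase of $w$, and that $\max(\re zw,0)$ has angular average $|zw|/\pi$.

The remaining integrand is given by \eqref{eq:Jorigin}. For fixed $R>0$ and $r=|z|\to\infty$,
\begin{align}
  e^{R(1-r^2)}H(r^2)=\sum_{k\ge1}\frac{g_k(Rr^2)}{q_k(R)}\to1\,,\qquad
  e^{R(1-r^2)}|H(z)|^2\le e^{R(1-r^2)+2Rr}\to0\,,
\end{align}
because $q_k(R)\ge e^{-R}$ and $q_k(R)\to1$ as $k\to\infty$. Thus $J_\Pi\to\pi^{-3}EH(1)=-\pi^{-3}E'$. Dominated convergence, based on \eqref{eq:edge1}, and an integration by parts give
\begin{align}
  \label{eq:growth}
  \lim_{|z|\to\infty}\frac{B(z)}{|z|}=-\frac3{2\pi^3}\int_0^\infty dR\,\sqrt R\,E(R)<0\,.
\end{align}
So $B$ is a nonzero real-analytic function on the plane, and its zeros form a set of area zero. Its angular average is real-analytic in $r$ and has the same growth, so it has only finitely many zeros in $[0,1]$. This completes the proof of our second result.

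\begin{theorem}
\label{thm:exact}
Let $Q$ be regular in the sense of (i)--(iii), and let $P^{(N)}$ be the exact distribution of the spacing ratio in the ensemble \eqref{eq:jpdf}. Uniformly for $|z|\le1$,
\begin{align}
  P^{(N)}(z)=P(z)+\frac\kappa{\sqrt N}\,B(z)+o\bigl(N^{-1/2}\bigr)\,,\qquad\kappa=\int_{\partial S}ds\,\sqrt{\partial\bar\partial Q}\,,
\end{align}
where $P$ and $B$ are given by \eqref{eq:P} and \eqref{eq:B} and do not depend on $Q$. The function $B$ is nonzero almost everywhere. In particular, $\sqrt N\,\|P^{(N)}-P\|_{L^1}$ has a finite and strictly positive limit. The same is true for the marginal distributions of $r$.
\end{theorem}

For the GinUE we have $\kappa=2\pi$. Whenever $\partial\bar\partial Q$ is constant on $S$, as in the elliptic ensemble, $\kappa$ equals the perimeter of $S$ times $\sqrt{\pi/\text{area}(S)}$. By the isoperimetric inequality, no regular ensemble of this kind has a smaller leading correction than the GinUE.

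\section{Matrices with independent entries}
\label{sec:iid}

Finally, we show that $P$ describes the ratios of a single large matrix in ensembles that are not determinantal. Let the $N^2$ entries be i.i.d.\ with a fixed law that has mean zero, variance one, and finite moments of all orders. We assume that the entries are either real, or complex with i.i.d.\ real and imaginary parts. If \eqref{eq:csr} is ambiguous or undefined, $z_k$ may be any point of the closed unit disk.

Our input is bulk universality, proved by Maltsev and Osman \cite{MO} in the complex case and by Dubova and Yang \cite{DY} in the real case. For every nonreal $\zeta$ with $|\zeta|<1$, all correlation functions of the points $\lambda_k-\sqrt N\zeta$ converge, against smooth test functions of compact support, to those of the infinite Ginibre process. Since this process is determined by its correlation functions, the point processes converge in law.

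Let $f$ be continuous on the closed unit disk, with $|f|\le1$ and $\int d^2z\,fP=0$. Let $n_L(a)$ be the number of eigenvalues within distance $L$ of $a$, and let $Y_L(a)$ be the sum of $f(z_k)$ over these eigenvalues. Then
\begin{align}
  \label{eq:average}
  \int d^2a\,n_L(a)=\pi L^2N\,,\qquad\int d^2a\,Y_L(a)=\pi L^2\sum_kf(z_k)\,.
\end{align}
Almost surely, the infinite Ginibre process has no point on a given circle and no two equal distances. Hence $(n_L,Y_L)(\sqrt N\zeta)$ converges in law to the corresponding pair $(n_L^\infty,Y_L^\infty)$ of that process, for which $\mathbb E\,n_L^\infty=L^2$. Since $n_L-|Y_L|\ge0$, Fatou's lemma gives
\begin{align}
  \liminf_{N\to\infty}\frac1N\int d^2a\,\mathbb E\bigl(n_L(a)-|Y_L(a)|\bigr)\ge\pi\bigl(L^2-\mathbb E|Y_L^\infty|\bigr)\,.
\end{align}
With \eqref{eq:average} this implies $\limsup_N\mathbb E|N^{-1}\sum_kf(z_k)|\le\mathbb E|Y_L^\infty|/L^2$. The infinite Ginibre process is stationary. It is mixing, and hence ergodic, because its correlation functions factorize at large separation (cf.\ \cite{Soshnikov}). By the mean ergodic theorem, $Y_L^\infty/L^2$ converges in mean to $\int d^2z\,fP=0$ as $L\to\infty$. We obtain the following statement.

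\begin{theorem}
For the i.i.d.\ matrices specified above and every continuous function $f$ on the closed unit disk,
\begin{align}
  \lim_{N\to\infty}\mathbb E\,\Bigl|\frac1N\sum_{k=1}^Nf(z_k)-\int_{|z|<1}d^2z\,f(z)P(z)\Bigr|=0\,.
\end{align}
\end{theorem}

\section{Summary}
\label{sec:summary}

We have replaced the two numerical convergence statements of \cite{DW} by sharp asymptotic results. The approximation $\pn$ converges like $(2e/N)^{N/2}$, up to subexponential factors, and its $L^1$ error is asymptotic to an explicit moment of the gap probability. The exact distribution $P^{(N)}$ converges precisely like $1/\sqrt N$, both in the GinUE and in every regular normal matrix model. The shape of this correction is universal, and the model enters only through the weighted perimeter $\kappa$.

Some questions remain open. We have shown that the correction to the distribution and to its radial marginal is nonzero, but we have not evaluated it for individual moments such as $\langle r\rangle$. This would require a numerical computation of \eqref{eq:B}. For non-Gaussian entries we have obtained the limit but no rate. Finally, our rate estimates rely on the determinantal structure and do not apply to the classes AI$^\dagger$ and AII$^\dagger$, for which the results of \cite{XCR,Kawabata} offer a starting point.

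\end{document}
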